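# Squared posteriors: A sharp threshold for tractable Bayesian inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A squared family is normalised by one parameter-independent integral. Bayesian inference needs a second integral, over the parameters, and we determine when it can be computed. For a sum of $m$ squares with a Gaussian prior and $N$ observations, the threshold is $m\approx\sqrt N$.

For all features and all data, the suitably scaled posterior is within total variation $O(N/m^2)$ of an explicit log-concave distribution. When $m\ge C\sqrt N$, this gives polynomial-time posterior sampling and a fully polynomial randomised approximation scheme for the evidence. When $m\le N^{1/2-\varepsilon}$, sampling is NP-hard. So is approximating the evidence within a factor $\exp(N^{1-\varepsilon}/m)$, although a factor $\exp(2N/m)$ is always achievable. The same dichotomy holds for $\alpha$-permanents of positive semidefinite matrices, with $\alpha=m/2$.

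Maximum likelihood needs far fewer squares. From $m=3$ onwards, every local maximum is within $\log\frac{m}{m-2}$ per observation of the best fit of any width. This bound is sharp, and no bound holds for one or two squares.

## 1 Introduction

### 1.1 Tractable families and their posteriors

A probability model has two normalising constants. The first integrates over the data and makes the model a density. The second, the evidence, integrates over the parameters and governs Bayesian prediction and model comparison.

**Squared families.** Tsuchida et al. (2025) propose densities proportional to $\|\Theta\psi(x)\|^2$ as an alternative to exponential families. Here $\psi$ is a feature map into $\mathbb R^n$, and $\Theta$ is an $m\times n$ matrix. We call $m$ the *width*. One kernel matrix gives the first normalising constant for every $\Theta$. Their estimation theory concerns the global maximiser of the likelihood. It does not address whether that maximiser can be found, or whether Bayesian updating, one of the attractions of exponential families, can be carried out.

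**Their posteriors.** The posterior is a Gaussian density multiplied by one quadratic form per observation. It is not log-concave at any width. For $m>n$ it becomes log-concave in the Gram matrix $\Theta^\top\Theta$. With rich features, however, $n$ is as large as $N$, and this observation requires more squares than observations.

| | $m\le2$ | $3\le m\le N^{1/2-\varepsilon}$ | $m\ge C\sqrt N$ |
|---|---|---|---|
| Posterior sampling | NP-hard | NP-hard | polynomial time |
| Best polynomial-time factor for the evidence | $\exp(N^{1-o(1)})$ | $\exp(N^{1-o(1)}/m)$ | $1+\delta$ |
| Loss per observation at a local maximum of the likelihood | unbounded | $\le\log\frac m{m-2}$ | $\le\log\frac m{m-2}$ |

*Table 1: Worst-case behaviour over features and data. The computational lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$.*

### 1.2 Contributions

In §3 we relax the negative log posterior to a convex function. We prove that the relaxation is exact outside a set of probability $O(N/m^2)$, measured under the relaxed distribution (Theorem 2). There is no condition on the dimension, the features or the data. Rejection sampling then gives the algorithms (Theorem 3).

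In §4 we show that the exponent $1/2$ is optimal (Theorem 4). Each unit of width can be neutralised by $O(m)$ observations, so about $m^2$ observations make a vector in $\mathbb R^m$ behave like a sign. Across the threshold, the best approximation factor falls from roughly $e^{\sqrt N}$ to $1+\delta$.

In §5 we treat maximum likelihood (Theorem 6). Proofs are collected in the Appendix.

**Related works.** The evidence is an $\alpha$-permanent (Vere-Jones, 1997), as is the likelihood of a permanental point process (McCullagh and Møller, 2006). Kou and McCullagh (2009) estimate it by importance sampling, without a polynomial-time guarantee.

The closest complexity results concern $\alpha=1$. For positive semidefinite matrices, Anari et al. (2017) give a simply exponential approximation. Meiburg (2023) proves NP-hardness of approximation, using repeated observations to confine the posterior near a discrete set. We use that idea too, but must also force high-dimensional vectors to become collinear. Ebrahimnejad et al. (2024) and Anari and Ebrahimnejad (2026) determine the optimal exponential factor. Lemma 1 below is a relaxation in the style of these works. Barvinok (2021) obtains an approximation scheme from log-concavity when all eigenvalues lie in $[1,2]$. We know of no earlier scheme covering all positive semidefinite matrices with $0<\alpha=o(N)$.

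Our convex function is a Shor-type semidefinite relaxation, and the same formula appears in membrane elasticity (Pipkin, 1994). In optimisation, rank about $\sqrt{2N}$ suffices for semidefinite programs with $N$ constraints (Barvinok, 1995; Pataki, 1998; Boumal et al., 2016). Theorem 2 is an analogue for integration, with a different proof. The averaging step in Theorem 6 is borrowed from work on low-rank semidefinite programs (Montanari, 2016). McRae (2025) gives related landscape results for phase retrieval.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\gamma$ for standard Gaussian measure. The letters $c,C$ denote positive absolute constants that may change between uses. Algorithms receive rational inputs.

### 2.1 Posterior and evidence

Suppose that the kernel $K=\int\psi\psi^\top d\mu$ is positive definite, and transform the features so that $K=I$. The $m$-squared family is
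$$p(x\mid\Theta)=\|\Theta\psi(x)\|^2/\|\Theta\|^2 .$$
We use the prior $\gamma$, which makes $\Theta/\|\Theta\|$ uniform on the sphere.

An observation contributes the likelihood $\operatorname{Tr}(\Theta A_i\Theta^\top)/\|\Theta\|^2$. For a fully observed point, $A_i=\psi(x_i)\psi(x_i)^\top$. For a censored or partly missing point, $A_i$ is an integral of such matrices. We allow arbitrary nonzero $A_1,\dots,A_N\succeq0$ and define
$$Z_m=\mathbb E_\gamma\prod_{i=1}^N\operatorname{Tr}(\Theta A_i\Theta^\top),\qquad P(d\Theta)=\frac1{Z_m}\prod_{i=1}^N\operatorname{Tr}(\Theta A_i\Theta^\top)\,\gamma(d\Theta). \tag{1}$$

By homogeneity, the evidence is $Z_m/\prod_{j=0}^{N-1}(mn+2j)$, and under $P$ the direction $\Theta/\|\Theta\|$ has the posterior law. The scale of $\Theta$ does not affect the density, so we call $P$ the posterior. A posterior predictive density is a ratio of two evidences.

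### 2.2 Point processes and permanents

Consider a Poisson process with intensity $\|\Theta\psi(x)\|^2$, where the rows of $\Theta$ have independent $\mathcal N(0,\Sigma_0)$ priors. The integrated intensity changes the row precision to $\Sigma_0^{-1}+2K$. After a linear substitution, the posterior is again (1).

If $A_i=\psi_i\psi_i^\top$ and $\Gamma_{ij}=\psi_i^\top\psi_j$, Wick's formula gives
$$Z_m=2^N\operatorname{per}_{m/2}(\Gamma),\qquad \operatorname{per}_\alpha(\Gamma)=\sum_{\sigma\in S_N}\alpha^{\#\text{cycles}(\sigma)}\prod_i\Gamma_{i\sigma(i)} .$$
Only the Gram matrix matters, so Gaussian process priors are included. For Hermitian $\Gamma\succeq0$, complex Gaussian rows give $\operatorname{per}_m(\Gamma)$. Separating real and imaginary parts makes this an instance of (1) with matrices of rank two.

### 2.3 Standard tools

Let $X$ be an $m\times n$ standard Gaussian matrix and let $t\ge0$. We use three tail bounds (Laurent and Massart, 2000; Davidson and Szarek, 2001).

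- **(G1)** If $B\succeq0$ has trace one, then $\operatorname{Tr}(XBX^\top)\ge m/2$, except with probability $e^{-m/16}$.
- **(G2)** For all $u$ in a fixed subspace of dimension $d\le m$, $\|Xu\|\ge(\sqrt m-\sqrt d-t)\|u\|$, except with probability $e^{-t^2/2}$.
- **(G3)** For a fixed matrix $L$, $\|XL\|_{\rm op}\le\|L\|+(\sqrt m+t)\|L\|_{\rm op}$, except with probability $e^{-t^2/2}$.

We also use log-concave sampling and integration (Applegate and Kannan, 1991; Lovász and Vempala, 2006).

- **(LC)** Let $V$ be convex on $\mathbb R^d$, computable to $b$ bits in polynomial time, with $\frac14\|x\|^2-\beta\le V(x)\le\frac12\|x\|^2+\beta$. One can sample from the density proportional to $e^{-V}$ within total variation $\delta$, and estimate $\int e^{-V}$ within a factor $1+\delta$ with probability $0.9$. The number of evaluations and other operations is polynomial in $d$, $\beta$ and $1/\delta$.

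## 3 Wide families

### 3.1 A Gaussian approximation

For $\Sigma\succ0$, define the concave function
$$J(\Sigma)=\sum_i\log\big(m\operatorname{Tr}(\Sigma A_i)\big)-\frac m2\big(\operatorname{Tr}\Sigma-n-\log\det\Sigma\big).$$

**Lemma 1.** *For every $m\ge1$,*
$$\max J-2N/m\le\log Z_m\le\max J .$$
*In particular, $Z_m$ can be approximated within a factor $e^{2N/m}$ in deterministic polynomial time.*

At $m\approx\sqrt N$ this still leaves a factor $e^{O(\sqrt N)}$, which we now remove.

### 3.2 Log-concavity

The density of $P$ is proportional to $e^{-U}$, where
$$U(\Theta)=F(\Theta^\top\Theta),\qquad F(M)=\tfrac12\operatorname{Tr}M-\sum_i\log\operatorname{Tr}(MA_i).$$
We let the model add further squares whenever doing so lowers $F$:
$$V(\Theta)=\min_{M\succeq\Theta^\top\Theta}F(M).$$
The function $F$ is convex, and the constraint is jointly convex in $(\Theta,M)$. Hence $V$ is convex, and $V\le U$. Let $Q$ be the log-concave distribution with density proportional to $e^{-V}$.

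**Theorem 2.** *For all $m,n,N$ and all nonzero $A_1,\dots,A_N\succeq0$,*
$$Q(U\ne V)\le CN/m^2 .$$
*Consequently,*
$$\operatorname{TV}(P,Q)\le\frac{CN}{m^2}\qquad\text{and}\qquad 1-\frac{CN}{m^2}\le\frac{\int e^{-U}}{\int e^{-V}}\le1 .$$

It matters that the first probability is taken under $Q$. The relaxation fills in the regions where the likelihood vanishes, and the theorem says that this adds little mass.

To see where $\sqrt N$ comes from, use coordinates in which the maximiser of $J$ is the identity. The gradient of $V$ is then $X(I+D)$ for a symmetric matrix $D=D(X)$. Extra squares can help only if $D$ has eigenvalue $-1$. In that case $\|XD\|^2$ should be at least of order $m$, whereas integration by parts bounds its mean by $8N/m$. The proof must also exclude an eigenvector that lies close to the kernel of $X$.

### 3.3 Sampling and normalising constant

**Theorem 3.** *If $m\ge C\sqrt N$, a randomised algorithm samples from $P$ within total variation $\delta$, and estimates $Z_m$ within a factor $1+\delta$ with probability at least $3/4$. Its running time is polynomial in the input size, $m$ and $1/\delta$.*

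The sampler draws from $Q$ and accepts with probability $e^{V-U}$. By §2.2, we obtain a fully polynomial randomised approximation scheme for $\operatorname{per}_\alpha(\Gamma)$ for every $N\times N$ matrix $\Gamma\succeq0$ once $\alpha\ge C\sqrt N$. Here $2\alpha$ is an integer for real matrices, and $\alpha$ is an integer for Hermitian matrices.

## 4 Narrow families

### 4.1 Hardness

**Theorem 4.** *Fix $0<\varepsilon<1/2$. Let $m=m(N)$ be computable in time polynomial in $N$, with $1\le m\le N^{1/2-\varepsilon}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm can do either of the following, even when every $A_i$ has rank one:*

1. *approximate $Z_m$ within a factor $\exp(N^{1-\varepsilon}/m)$;*
2. *sample from $P$ within total variation $1/2$.*

*Under the randomised exponential time hypothesis, sampling and constant-factor approximation are impossible in polynomial time for $m\le\sqrt N/(\log_2N)^{21}$.*

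Thus Lemma 1 is essentially the best one can do below the threshold.

Any list of nonzero vectors $\psi_i$ arises, up to a common scale, from a squared family with $K=I$. It suffices to shrink the vectors until $\sum_i\psi_i\psi_i^\top\preceq I$ and add unobserved points that complete the sum to $I$. The theorem therefore applies to the statistical model of §2.1.

### 4.2 Aligning two columns

The reduction treats columns of $\Theta$ as spins. Let $s,s'\in\mathbb R^m$ be two columns and let $w$ be an auxiliary column. Observe $m$ times each of the four features that $\Theta$ maps to $w\pm\eta s$ and $w\pm\eta s'$. Integrating out $w$ leaves
$$\Phi(s,s')=\mathbb E_w\big(\|w+\eta s\|\,\|w-\eta s\|\,\|w+\eta s'\|\,\|w-\eta s'\|\big)^{2m}.$$
These observations push $w$ to be orthogonal to both columns. This is easier when the columns are collinear, since two constraints then become one.

Put $b=\eta\|s\|$, $b'=\eta\|s'\|$ and
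$$\bar\Phi=\mathbb E_w\big[(\|w\|^2+b^2)^{2m}(\|w\|^2+b'^2)^{2m}\big].$$
With the lengths fixed, write $\Phi_\theta$ for the value of $\Phi$ when the angle between the columns is $\theta$.

**Lemma 5.** *Let $m\ge2$. Then $e^{-8}\bar\Phi\le\Phi\le\bar\Phi$. If moreover $b,b'\in[\sqrt m/2,4\sqrt m]$, then*
$$c\sin^2\theta\le1-\Phi_\theta/\Phi_0\le C\sin^2\theta .$$

So $4m$ observations reward alignment by a constant number of nats. Alignment to a fixed accuracy costs order $m$ nats under the prior. This is the source of $m^2$ in the lower bound.

## 5 Maximum likelihood estimation

Write the average log likelihood as
$$\ell(\Theta)=\frac1N\sum_i\log\frac{\operatorname{Tr}(\Theta A_i\Theta^\top)}{\|\Theta\|^2},$$
and let $\ell^*$ be its supremum over matrices with any number of rows.

**Theorem 6.** *Let $m\ge3$. At every point where $\ell$ is finite and has a negative semidefinite Hessian, and so at every local maximum,*
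$$\ell^*-\ell(\Theta)\le\log\frac m{m-2}.$$
*The constant cannot be improved. For $m\in\{1,2\}$, local maxima can have arbitrarily large gaps.*

The proof bounds the matrix $N^{-1}\sum_i\psi(x_i)\psi(x_i)^\top/p(x_i\mid\Theta)$ by $\frac m{m-2}K$. This is the empirical form of the likelihood-ratio kernel that Tsuchida et al. (2025) assume to be finite for $m=1$.

## 6 Conclusion

Width controls the computational cost of inference in squared families. Three squares make every local maximum of the likelihood competitive. About $\sqrt N$ squares are sufficient for accurate Bayesian inference in polynomial time, and are necessary in the worst case.

Our constants and running times are not optimised, and the hard datasets are adversarial. Widening the model also concentrates the prior, and we have not studied the statistical effect of this. It remains open whether the approximation scheme extends to all real $\alpha\ge C\sqrt N$.

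## Appendix A. Proofs for §3

### A.1 Proof of Lemma 1

The function $J$ tends to $-\infty$ at the boundary of the positive definite cone and at infinity, so it has a maximiser $\Sigma$. Put
$$B_i=\Sigma^{1/2}A_i\Sigma^{1/2}/\operatorname{Tr}(\Sigma A_i).$$
Then $B_i\succeq0$ and $\operatorname{Tr}B_i=1$. Stationarity of $J$ reads
$$\Sigma=I+\frac2m\sum_iB_i. \tag{2}$$

Let $\phi(t)=t-1-\log t\ge0$. By (2), for every $M\succeq0$,
$$F(\Sigma^{1/2}M\Sigma^{1/2})=\tfrac12\operatorname{Tr}M+\sum_i\phi\Big(\frac{\operatorname{Tr}(MB_i)}m\Big)+N-\sum_i\log\big(m\operatorname{Tr}(\Sigma A_i)\big). \tag{3}$$
Substitute $\Theta=X\Sigma^{1/2}$, and write
$$y_i=\operatorname{Tr}(XB_iX^\top)/m,\qquad G(X)=\sum_i\phi(y_i).$$
The Jacobian is $(\det\Sigma)^{m/2}$, and (2) gives $\frac m2(\operatorname{Tr}\Sigma-n)=N$. Hence
$$Z_m=e^{J(\Sigma)}\,\mathbb E_\gamma e^{-G}.$$

Under $\gamma$, each $y_i$ is a convex combination of variables distributed as $\chi_m^2/m$. Thus $\mathbb Ey_i=1$ and $\mathbb E\log y_i\ge\mathbb E\log(\chi^2_m/m)\ge-2/m$. Jensen's inequality gives
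$$e^{-2N/m}\le\mathbb E_\gamma e^{-G}\le1, \tag{4}$$
which proves the bounds.

By (2), it suffices to maximise $J$ over $I\preceq\Sigma\preceq(1+2N/m)I$. Computing $\max J-N/m$ to additive accuracy $N/m$ by convex programming gives the approximation. ∎

### A.2 Proof of Theorem 2

By enlarging $C$, we may assume $N\le m^2/128$. In particular $m\ge4$. We work in the coordinates $X$ of §A.1. For $W\succeq0$, put
$$H_W(X)=\tfrac12\operatorname{Tr}W+\sum_i\phi\big(y_i+\operatorname{Tr}(WB_i)/m\big),\qquad H=\min_{W\succeq0}H_W .$$
By (3), up to the same additive constant, $U=\frac12\|X\|^2+G$ and $V=\frac12\|X\|^2+H$. Since $0\le H\le G$, (4) implies
$$\frac{dQ}{d\gamma}=\frac{e^{-H}}{\mathbb E_\gamma e^{-H}}\le e^{2N/m}. \tag{5}$$

**Step 1: optimality and regularity.** Given $X$, let $W$ be a minimiser and set
$$t_i=y_i+\frac{\operatorname{Tr}(WB_i)}m,\qquad c_i=1-\frac1{t_i},\qquad D=\frac2m\sum_ic_iB_i,\qquad \tau=\sum_i\frac{(t_i-1)^2}{t_i}.$$
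By strict convexity of $\phi$, these do not depend on the choice of minimiser. The optimality conditions are
$$I+D\succeq0,\qquad(I+D)W=0. \tag{6}$$
Since $B_i^2\preceq B_i$, we also have
$$\nabla y_i=\frac2mXB_i,\qquad\Delta y_i=2,\qquad\|\nabla y_i\|^2\le\frac{4y_i}m\le\frac{4t_i}m. \tag{7}$$

Taking the trace of $I+D\succeq0$ gives $\sum_i1/t_i\le N+mn/2$. With (7), this bounds the Hessian of $H_W$ at $X$ by a number $\Lambda$ that does not depend on $X$. Now $H\le H_W$ everywhere, with equality at $X$. So the upper second symmetric derivative of the continuous function $H$ along any line is at most $\Lambda$, and $\frac\Lambda2\|X\|^2-H$ is convex.

The function $\frac12\|X\|^2+H$ is also convex. Therefore $H$ has a Lipschitz gradient. Because $H_W$ touches $H$ from above, (7) gives
$$\nabla H=XD,\qquad\Delta H\le2\sum_ic_i+\frac4m\sum_i\frac1{t_i}\quad\text{almost everywhere}.$$

**Step 2: integration by parts.** Gaussian integration by parts for the vector field $e^{-H}\nabla H$ yields
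$$\mathbb E_Q\|\nabla H\|^2=\mathbb E_Q\big[\Delta H-\langle X,\nabla H\rangle\big].$$
By (6), $\operatorname{Tr}(DW)=-\operatorname{Tr}W$, so
$$\langle X,\nabla H\rangle=2\sum_ic_iy_i=2\sum_ic_it_i+\operatorname{Tr}W .$$
Moreover $\sum_ic_i(t_i-1)=\tau$ and $\sum_i1/t_i\le\tau+2N$. Hence
$$\Delta H-\langle X,\nabla H\rangle\le-2\tau+\frac4m(\tau+2N).$$
As $m\ge4$, we conclude that
$$\mathbb E_Q\big[\|XD\|^2+\tau\big]\le8N/m. \tag{8}$$

**Step 3: a likely event.** Let $L=[B_1^{1/2},\dots,B_N^{1/2}]$, so that $\|L\|^2=N$. Let $\Pi$ project onto the eigenvectors of $LL^\top$ with eigenvalue greater than $m$. Then
$$\operatorname{rank}\Pi\le N/m\le m/16,\qquad\|(I-\Pi)L\|_{\rm op}\le\sqrt m .$$
Let $\mathcal G$ be the event that

- $y_i\ge1/2$ for every $i$;
- $\|X\Pi u\|\ge\frac12\sqrt m\,\|\Pi u\|$ for every $u$;
- $\|X(I-\Pi)L\|_{\rm op}\le3m$.

Apply (G1), then (G2) with $t=\sqrt m/4$, then (G3) with $t=\sqrt m$. This gives $\gamma(\mathcal G^c)\le(N+2)e^{-m/32}$. By (5),
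$$Q(\mathcal G^c)\le3Ne^{-m/64}\le CN/m^2. \tag{9}$$

**Step 4: extra squares are unlikely.** Suppose that $X\in\mathcal G$ and $U\ne V$ at $X$. Then $W\ne0$, so (6) provides a unit vector $u$ with $Du=-u$. In particular $\|Xu\|\le\|XD\|$.

The eigenvector equation also says that $u=La$, where $a$ has blocks $a_i=-\frac2mc_iB_i^{1/2}u$. Since $t_i\ge y_i\ge1/2$,
$$\|a\|^2\le\frac4{m^2}\sum_ic_i^2\le\frac{8\tau}{m^2}.$$
The vector $u'=(I-\Pi)u$ satisfies $\|u'\|\le\sqrt m\|a\|$ and $\|Xu'\|\le3m\|a\|$. Therefore
$$1\le\|\Pi u\|+\|u'\|\le\frac2{\sqrt m}\big(\|Xu\|+3m\|a\|\big)+\sqrt m\|a\|\le\frac{2\|XD\|+7\sqrt{8\tau}}{\sqrt m}.$$
By Cauchy–Schwarz, $\|XD\|^2+\tau\ge m/396$. By (8) and Markov's inequality, this has $Q$-probability at most $3168N/m^2$. Adding (9) proves the first claim.

Finally, $\int e^{-U}/\int e^{-V}=\mathbb E_Qe^{V-U}$ lies between $Q(U=V)$ and $1$. On $\{U=V\}$ the density of $P$ is therefore at least that of $Q$, so $\operatorname{TV}(P,Q)\le Q(U\ne V)$. ∎

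### A.3 Proof of Theorem 3

Rescale the $A_i$ to have trace one. Taking $M=\Theta^\top\Theta+I$ gives an upper bound on $V$, and $\operatorname{Tr}(MA_i)\le\operatorname{Tr}M$ gives a lower bound:
$$\tfrac14\|\Theta\|^2-N\log(4N)\le V(\Theta)\le\tfrac12\|\Theta\|^2+n/2 .$$
The same estimates bound the trace of a minimising $M$ polynomially. Optimality gives $\nabla F(M)\succeq0$, and taking its trace shows that $\operatorname{Tr}(MA_i)\ge2/n$. So the ellipsoid method evaluates $V$ to $b$ bits in polynomial time, and (LC) applies.

For $m\ge C\sqrt N$, Theorem 2 gives $\mathbb E_Qe^{V-U}\ge1/2$. Rejection sampling therefore succeeds within $O(\log(2/\delta))$ proposals, except with probability $\delta/2$. Also,
$$Z_m=(2\pi)^{-mn/2}\Big(\int e^{-V}\Big)\,\mathbb E_Qe^{V-U}.$$
The integral is estimated by (LC). The expectation is that of a variable in $[0,1]$ with mean at least $1/2$, so $O(\delta^{-2})$ samples suffice. Running the subroutines at a sufficiently small inverse-polynomial accuracy gives both claims. ∎

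## Appendix B. Proofs for §4

### B.1 Proof of Lemma 5

Let $\xi,\xi'$ be the cosines of the angles that $w$ makes with $s,s'$. Then
$$\|w+\eta s\|^2\|w-\eta s\|^2=(\|w\|^2+b^2)^2(1-\kappa\xi^2),\qquad\kappa=\frac{4b^2\|w\|^2}{(\|w\|^2+b^2)^2}\le1 .$$
Define $\kappa'$ likewise, and put $h_1(t)=(1-\kappa t)^m$ and $h_2(t)=(1-\kappa't)^m$. Let $\tilde{\mathbb E}$ denote expectation under the Gaussian law of $w$ reweighted by the integrand of $\bar\Phi$. The direction of $w$ remains uniform and independent of its length, and
$$\Phi/\bar\Phi=\tilde{\mathbb E}\big[h_1(\xi^2)h_2(\xi'^2)\big]\le1 .$$
The variable $1-\xi^2$ is $\mathrm{Beta}(\frac{m-1}2,\frac12)$, so $\mathbb E\log(1-\xi^2)\ge-2/(m-1)\ge-4/m$. Jensen's inequality gives $\Phi/\bar\Phi\ge e^{-8}$.

The pair $(\xi,\xi')$ is exchangeable, so
$$\frac{\Phi_0-\Phi_\theta}{\bar\Phi}=\frac12\tilde{\mathbb E}\Big[\big(h_1(\xi^2)-h_1(\xi'^2)\big)\big(h_2(\xi^2)-h_2(\xi'^2)\big)\Big]. \tag{10}$$
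The integrand is nonnegative because $h_1$ and $h_2$ are decreasing.

Project $w/\|w\|$ onto the plane of $s,s'$, and use polar coordinates $(\rho,\omega)$ measured from their bisector. Then
$$|\xi^2-\xi'^2|=\rho^2|\sin2\omega\sin\theta|,\qquad\xi^2+\xi'^2=\rho^2(1+\cos2\omega\cos\theta).$$
Here $\omega$ is uniform and independent of $\rho$, with $\mathbb E\rho^4=8/(m(m+2))$ and $\mathbb E\rho^6/\mathbb E\rho^4=6/(m+4)$. Since $h_1$ and $h_2$ are $m$-Lipschitz, (10) is at most $4\sin^2\theta$.

For the lower bound, restrict to $\cos2\omega\cos\theta\le0$, where $\xi^2+\xi'^2\le\rho^2$. We have $|h_1'(t)|\ge m\kappa(1-t)^{m-1}$, and the right side is convex in $t$. Thus
$$|h_1(\xi^2)-h_1(\xi'^2)|\ge m\kappa|\xi^2-\xi'^2|(1-\rho^2/2)^{m-1}\ge m\kappa|\xi^2-\xi'^2|e^{-m\rho^2},$$
and similarly for $h_2$. Jensen's inequality under the weight $\rho^4$ gives $\mathbb E[\rho^4e^{-2m\rho^2}]\ge e^{-12}\mathbb E\rho^4$. So (10) is at least $c\sin^2\theta\,\tilde{\mathbb E}[\kappa\kappa']$.

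The weight defining $\tilde{\mathbb E}$ increases with $\|w\|$, and decreases once divided by $\|w\|^{8m}$. Hence $\|w\|^2$ lies stochastically between $\chi^2_m$ and $\chi^2_{9m}$. It belongs to $[cm,Cm]$ with probability at least $1/2$, which gives $\tilde{\mathbb E}[\kappa\kappa']\ge c$ for the stated range of $b,b'$. Dividing (10) by $\Phi_0/\bar\Phi\in[e^{-8},1]$ completes the proof. ∎

### B.2 Proof of Theorem 4

We reduce from Max-Cut. Take a simple graph with vertices $1,\dots,v$, edge set $\mathcal E$ and maximum cut $\mathrm{OPT}$, where $v$ is large. Every estimate below is uniform in $m$. Set
$$\zeta=v^{-3},\qquad r=mv^2,\qquad k=mv^{11},\qquad T=m^2v^{19},\qquad R=\sqrt{m+2T},$$
and choose a rational $\eta$ with $\sqrt m\le\eta R\le2\sqrt m$.

**Step 1: two datasets.** Use coordinate vectors $e_0,\dots,e_v$ and further coordinate vectors $f_{aj}$, for $1\le a\le v$ and $1\le j\le k$. Dataset $0$ consists of

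- $T$ copies of each of $e_0,\dots,e_v$;
- if $m\ge2$, $m$ copies of each of $f_{aj}\pm\eta e_0$ and $f_{aj}\pm\eta e_a$.

Dataset $1$ also has $r$ copies of $2e_a-e_b$ for each edge $ab$ with $a<b$. Both datasets have at most $m^2v^{21}$ observations. Write $Z^{(0)},Z^{(1)}$ and $P_0,P_1$ for the corresponding quantities in (1).

Let $s_a=\Theta e_a$. Under $P_0$, the law of $(s_0,\dots,s_v)$ is proportional to
$$\prod_{a=1}^v\Phi(s_0,s_a)^k\,\lambda(ds).$$
Under $\lambda$ the columns are independent, with uniform directions and $\|s_a\|^2\sim\chi^2_{m+2T}$. For $m=1$ we set $\Phi=\bar\Phi=1$. Furthermore,
$$\frac{Z^{(1)}}{R^{2r|\mathcal E|}Z^{(0)}}=\mathbb E_{P_0}Y,\qquad Y=\prod_{ab\in\mathcal E}\Big(\frac{\|2s_a-s_b\|}R\Big)^{2r},\qquad dP_1\propto Y\,dP_0 .$$

**Step 2: the columns align.** Let $\theta_a$ be the angle between $s_a$ and $s_0$. Define the events
$$\mathcal R=\{\,|\|s_a\|/R-1|\le\zeta\text{ for all }a\,\},\qquad\mathcal A=\{\sin\theta_a\le\zeta\text{ for all }a\}.$$
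Put $\varsigma=\max(1,\max_a\|s_a\|/R)$, so that $\max(1,Y)\le(3\varsigma)^{2mv^4}$. We claim that
$$\mathbb E_{P_0}\big[(3\varsigma)^{2mv^4}\,\mathbf 1_{(\mathcal R\cap\mathcal A)^c}\big]\le e^{-mv^4}. \tag{11}$$

*Lengths.* Chi-squared concentration gives
$$\lambda(\mathcal R^c)\le2(v+1)e^{-cT\zeta^2}\le e^{-cm^2v^{13}}.$$
The product $\prod_a\bar\Phi(s_0,s_a)^k$ is a polynomial in the lengths, with nonnegative coefficients and degree at most $d=8m^2v^{12}$. Relative to its value when all lengths equal $R$, it is at most $\varsigma^d$ everywhere and at least $2^{-d}$ on $\mathcal R$. Lemma 5 therefore gives
$$dP_0/d\lambda\le2e^{8kv}(2\varsigma)^d .$$
Chi-squared moments give $\mathbb E_\lambda\varsigma^{2j}\le(v+2)2^j$ for integers $0\le j\le T$. By Cauchy–Schwarz, $\mathcal R^c$ contributes at most $\exp(Cm^2v^{12}-cm^2v^{13})$ to (11).

*Angles.* For $m=1$ the event $\mathcal A$ always holds. For $m\ge2$, condition on $s_0$ and on lengths satisfying $\mathcal R$. The other directions are then independent, with densities proportional to $(\Phi_\theta/\Phi_0)^k$.

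By Lemma 5, there are constants $c_1,c_2>0$ such that this function is at most $e^{-c_1k\zeta^2}$ when $\sin\theta>\zeta$, and at least $e^{-c_1k\zeta^2/2}$ when $\theta\le c_2\zeta$. The latter cap has spherical measure at least $(c\zeta)^m$. So $\mathcal A^c$ has conditional probability at most
$$v(c\zeta)^{-m}e^{-c_1k\zeta^2/2}\le e^{-cmv^5}.$$
Since $3\varsigma\le6$ on $\mathcal R$, the claim (11) follows.

**Step 3: reading off the cut.** Let $\sigma_a=\operatorname{sign}\langle s_a,s_0\rangle$. Both $P_0$ and $\mathcal R\cap\mathcal A$ are invariant under changing the sign of any one $s_a$. Conditionally on $\mathcal R\cap\mathcal A$, the vector $\sigma$ is therefore uniform on $\{\pm1\}^v$.

On this event, $s_a/R$ is within $3\zeta$ of $\sigma_as_0/\|s_0\|$. Thus $\|2s_a-s_b\|/R$ is within $9\zeta$ of $3$ for a cut edge, and of $1$ otherwise. It follows that
$$Y=9^{\,r(\operatorname{cut}(\sigma)+O(1/v))}.$$
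Using (11) and $2^v=9^{O(r/v)}$, we obtain
$$\mathbb E_{P_0}Y=9^{\,r(\mathrm{OPT}+O(1/v))}. \tag{12}$$
Suboptimal cuts and the exceptional event contribute at most $9^{r(\mathrm{OPT}-1+O(1/v))}+e^{-mv^4}$ to this expectation. So under $P_1$, $\sigma$ is a maximum cut with probability $1-o(1)$.

**Step 4: amplification.** Take $N=\lceil v^{21/\varepsilon}\rceil$, $m=m(N)$ and $q=\lfloor N/(m^2v^{21})\rfloor\ge1$. Place $q$ copies of each dataset in orthogonal feature spaces. Pad to exactly $N$ observations with fresh coordinate vectors, each of which multiplies $Z_m$ by $m$. Up to known factors, the resulting integrals are $(Z^{(0)})^q$ and $(Z^{(1)})^q$. Moreover,
$$qr\ge\frac N{2mv^{19}}\ge\frac{v^2}2\cdot\frac{N^{1-\varepsilon}}m .$$
By (12), approximating both integrals within $\exp(N^{1-\varepsilon}/m)$ determines $\mathrm{OPT}$ within $O(1/v)$, and hence exactly. A sampler with total variation error $1/2$ produces a maximum cut with probability at least $1/2-o(1)$. Either algorithm gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and therefore $\mathrm{NP}=\mathrm{RP}$.

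For the last statement, take $N=2^{\lceil\sqrt v\rceil}$. The assumed bound on $m$ again gives $q\ge1$. A polynomial-time sampler or constant-factor approximation would solve Max-Cut in randomised time $2^{O(\sqrt v)}$, contrary to the hypothesis. ∎

## Appendix C. Proof for §5

**Upper bound.** By scale invariance, take $\|\Theta\|=1$. Put $y_i=\operatorname{Tr}(\Theta A_i\Theta^\top)$ and
$$\tilde\ell=\frac1N\sum_i\log y_i-\|\Theta\|^2,\qquad S=\frac1N\sum_i\frac{A_i}{y_i}.$$
The difference $\tilde\ell-\ell=\log\|\Theta\|^2-\|\Theta\|^2$ is maximised on the unit sphere. Hence the Hessian of $\tilde\ell$ at $\Theta$ is also negative semidefinite.

Fix a unit vector $u\in\mathbb R^n$. Sum the second derivatives of $\tilde\ell$ in the $m$ directions that add $u^\top$ to one row of $\Theta$. Since $\|\Theta A_iu\|^2\le y_i\,u^\top A_iu$,
$$0\ge\frac1N\sum_i\Big(\frac{2m\,u^\top A_iu}{y_i}-\frac{4\|\Theta A_iu\|^2}{y_i^2}\Big)-2m\ge(2m-4)\,u^\top Su-2m .$$
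Thus $S\preceq\frac m{m-2}I$. For $\Theta'$ of unit norm and any width, Jensen's inequality gives
$$\ell(\Theta')-\ell(\Theta)\le\log\operatorname{Tr}(\Theta'S\Theta'^\top)\le\log\frac m{m-2}.$$

**Sharpness.** Let $m\ge1$ and $n=m+1$, and choose any $\beta>1$ with $\beta(1-2/m)<1$. Observe the features $(z,\sqrt{\beta/m})$, where $z$ runs over the unit vectors $\pm e_a$ and $(\pm e_a\pm e_b)/\sqrt2$, $a<b$, of $\mathbb R^m$. Averages over $z$ have vanishing odd moments, and $\mathbb Ezz^\top=I/m$.

At $\Theta=[I/\sqrt m,\,0]$ we have $S=\operatorname{diag}(I,\beta)$, so $\nabla\tilde\ell=2\Theta(S-I)=0$. The second-order term of $\tilde\ell$ in the direction $[E,h]$ is
$$-2m\,\mathbb E(z^\top Ez)^2+\big(\beta(1-2/m)-1\big)\|h\|^2 .$$
This is negative unless $h=0$ and $E$ is antisymmetric. Those directions are exactly the tangents to the orbit of $\Theta$ under left rotations, which preserve $\tilde\ell$. So $\Theta$ is a local maximum of $\tilde\ell$, and hence of $\ell$.

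A single square of the last feature has $\beta$ times the likelihood of $\Theta$ at every observation. The gap is therefore at least $\log\beta$. We may let $\beta$ approach $m/(m-2)$ when $m\ge3$, and infinity when $m\le2$. ∎
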